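# The exact work cost of Gibbs-preserving transformations with an uncorrelated infinite-dimensional catalyst

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional catalyst that is returned exactly, and without correlations, leaves infinitely many Rényi "second laws" in force. We show that only the ordinary second law survives if the catalyst may be infinite-dimensional, with a Hamiltonian that is bounded from below but may have an infinite partition function. For any two states of finite mean energy and entropy on separable Hilbert spaces, a Gibbs-preserving channel and such a catalyst convert one into the other exactly whenever the free energy strictly decreases, and no catalyst permits an increase. For finite-dimensional systems we also settle the case of equality, and the catalyst can be chosen to have finite mean energy and entropy.

We then show that every channel between finite-dimensional systems can be implemented in the same way, exactly and on all inputs, with any amount of work above its thermodynamic capacity, and with no smaller amount than the capacity. This quantity was known as the optimal work per copy for implementing many copies with vanishing error. In general, the catalysts must have an infinite partition function and infinite sandwiched Rényi divergences.

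## I. INTRODUCTION

A quantum system in contact with a heat bath of inverse temperature $1$ is described by a pair $(\varrho,\sigma)$, where $\varrho$ is its state and $\sigma=e^{-H}$ is the *Gibbs operator* of its Hamiltonian. The same pair can be read as the null and the alternative hypothesis of a discrimination problem. It can be transformed *catalytically* into $(\varrho',\sigma')$ if there are a third pair $(\omega,\tau)$ and a channel $\Phi$ such that

$$\Phi(\varrho\otimes\omega)=\varrho'\otimes\omega,\qquad \Phi(\sigma\otimes\tau)=\sigma'\otimes\tau. \tag{1}$$

There is no error in (1), and the catalyst keeps no correlation with the system, so it can be reused indefinitely. Macroscopic thermodynamics suggests that the possibility of (1) should be decided by the free energy

$$D(\varrho\|\sigma)=\operatorname{Tr}\varrho H-S(\varrho), \tag{2}$$

which is the Umegaki relative entropy of the pair.

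For finite-dimensional catalysts this is false. Every additive divergence that is monotone under channels and finite on the catalyst gives a further constraint. For commuting pairs these constraints are the Rényi second laws [3, 20]. For non-commuting pairs there are many more [11, 26], and explicit criteria have been obtained for special classes such as flat states [31]. The single law (2) has been recovered by weakening (1), either to many copies and a vanishing error [4, 17, 32], or to catalysts that stay correlated with the system [21, 28, 29]. Making these correlations small can require an unbounded amount of resource in the catalyst [27].

The situation is similar for processes. The exact implementation of a channel $\mathcal E$ on all inputs costs the work $D_{\max}(\mathcal E(\sigma)\|\sigma')$ [9]. Faist, Berta and Brandão [7, 8] showed that the cost per copy drops to the *thermodynamic capacity*

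$$T(\mathcal E):=\max_{\varrho}\left\{D(\mathcal E(\varrho)\|\sigma')-D(\varrho\|\sigma)\right\} \tag{3}$$

if many copies are implemented in parallel with vanishing error; see also [22].

Our starting point is Mosonyi's work [18] on state discrimination in infinite dimension. It extends the sandwiched Rényi divergences $D^*_\alpha$ to operators that are not trace-class. It also discusses states of finite relative entropy for which $D_\alpha^*=+\infty$ for every $\alpha>1$. A divergence that is infinite on the catalyst cannot be cancelled from (1), and we show that these two phenomena together remove all constraints except the free energy.

More precisely, we allow the Gibbs operator $\tau$ of the catalyst to be any bounded injective positive operator. For pairs of finite mean energy and entropy, (1) is then possible if $D(\varrho\|\sigma)>D(\varrho'\|\sigma')$, and impossible if $D(\varrho\|\sigma)<D(\varrho'\|\sigma')$. For finite-dimensional pairs of equal free energy, it is possible only when no catalyst is needed (Theorem III.5). For channels between finite-dimensional systems, the infimum of the work needed for an exact implementation of a single use is $T(\mathcal E)$ (Theorem IV.5).

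The catalyst depends on the transformation. For finite-dimensional systems it has discrete spectrum and finite mean energy and entropy, but its partition function cannot in general be finite. Gibbs-preserving channels form a larger class than thermal operations, and we obtain a statement about the latter only for states that commute with the Hamiltonian (Corollary III.7).

The closest earlier result that we know of comes from decision theory. Pomatto, Strack and Tamuz [25] proved that if $\mathbb EX>\mathbb EY$, then $X+Z$ stochastically dominates $Y+Z$ for some independent $Z$. For commuting pairs, the sufficiency part of Theorem III.5 is in essence their theorem, applied to log-likelihood ratios. Stochastic domination was linked to catalysis by Aubrun and Nechita [2]. The classical argument does not cover non-commuting targets, because exact preparation from a commuting pair costs the Belavkin–Staszewski relative entropy [17]. We prepare the target from a pure state instead, and produce that state with a coherent catalyst. For channels, we use an energy ladder as in [1, 30], arrange that its first-order disturbance cancels, and then remove the remaining error at a vanishing cost in free energy.

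Section II contains the definitions and three auxiliary lemmas. Section III treats states, and Section IV treats channels.

## II. PRELIMINARIES

All Hilbert spaces are separable, and logarithms are natural. Powers of a positive semi-definite (PSD) operator $A$ are taken on its support, so that $A^0$ is the support projection. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $S$ for both the von Neumann and the Shannon entropy.

**Definition II.1.** A *pair* $x=(\varrho,\sigma)$ consists of a density operator $\varrho$ and a bounded injective PSD operator $\sigma$ on the same space. Its Hamiltonian is $H:=-\log\sigma$.

Let $\varrho=\sum_jr_j|e_j\rangle\langle e_j|$ be a spectral decomposition with $r_j>0$. Draw $j$ with probability $r_j$, put $\mathsf S_x:=-\log r_j$, and let $\mathsf E_x$ be the outcome of measuring $H$ in the vector $e_j$. We say that $x$ has *finite $k$-th moments* if $\mathsf E_x$ and $\mathsf S_x$ do. Thus, finite first moments mean finite mean energy and entropy. We put $\mathsf L_x:=\mathsf E_x-\mathsf S_x$, and for finite first moments we define

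$$D(x):=D(\varrho\|\sigma):=\mathbb E\,\mathsf L_x .$$

This agrees with (2). The variable $\mathsf L_x$ is the log-likelihood ratio of Nussbaum and Szkoła [23]. Tensor products, direct sums and scalar multiples of pairs are taken componentwise. Under tensor products, the above random variables add independently. The one-dimensional pair

$$u_w:=(1,e^{-w}),\qquad D(u_w)=w,$$

represents a deterministic amount $w\in\mathbb R$ of work.

An *operation* is a map $\Phi(X)=\sum_mK_mXK_m^*$ with $\sum_mK_m^*K_m\le I$. It is a *channel* if equality holds. Its dual is $\Phi^*(X)=\sum_mK_m^*XK_m$. For a bounded PSD operator $\sigma$, the inequality $\Phi(\sigma)\le\sigma'$ means that all partial sums are dominated by $\sigma'$. The series then converges strongly and defines $\Phi(\sigma)$, as in [18, Section IV C].

**Definition II.2.** For pairs $x=(\varrho,\sigma)$ and $y=(\varrho',\sigma')$, we write $x\succeq y$ if some operation satisfies $\Phi(\varrho)=\varrho'$ and $\Phi(\sigma)\le\sigma'$. We write $x\succeq_{\rm cat}y$ if $x\otimes c\succeq y\otimes c$ for some pair $c$.

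Both relations are transitive; for the second one, take the tensor product of the catalysts. The next lemma shows that $x\succeq_{\rm cat}y$ is equivalent to (1).

**Lemma II.3.** Let $\Phi$ be an operation with $\Phi(\sigma\otimes\tau)\le\sigma'\otimes\tau$, where $\sigma,\sigma',\tau$ are bounded, injective and PSD. Let $\tilde\tau:=\tau\oplus\operatorname{diag}(1/k)_{k\ge1}$. Then there is a channel $\tilde\Phi$ with $\tilde\Phi(\sigma\otimes\tilde\tau)=\sigma'\otimes\tilde\tau$ that agrees with $\Phi$ on every state whose trace is preserved by $\Phi$.

*Proof.* Extend the Kraus operators by zero, and put $\Sigma:=\sigma\otimes\tilde\tau$. Write

$$I-\Phi^*(I)=\sum_j|f_j\rangle\langle f_j|,\qquad \sigma'\otimes\tilde\tau-\Phi(\Sigma)=\sum_l|g_l\rangle\langle g_l|$$

with non-zero vectors. Put $a_j:=\langle f_j,\Sigma f_j\rangle>0$ and $b_l:=\|g_l\|^2$. The added summand of $\tilde\tau$ ensures that $\sum_ja_j=\sum_lb_l=+\infty$.

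Divide $[0,+\infty)$ into consecutive intervals of lengths $a_j$, and also into consecutive intervals of lengths $b_l$. Let $c_{jl}$ be the length of the intersection of the $j$-th interval of the first kind with the $l$-th of the second. Add the Kraus operators $(c_{jl}/a_jb_l)^{1/2}|g_l\rangle\langle f_j|$ to those of $\Phi$. Since $\sum_lc_{jl}=a_j$ and $\sum_jc_{jl}=b_l$, they supply both missing terms. If $\Phi$ preserves the trace of a state, then every $f_j$ lies in the kernel of that state. ∎

Replacing $(\omega,\tau)$ by $(\omega\oplus0,\tilde\tau)$ changes neither the moments of the catalyst nor the compactness of its Gibbs operator.

The following construction is from [6].

**Lemma II.4.** If $x^{\otimes n}\otimes c_0\succeq y^{\otimes n}\otimes c_0$, then $x\otimes c\succeq y\otimes c$ for

$$c:=\frac1n\bigoplus_{k=0}^{n-1}x^{\otimes k}\otimes y^{\otimes(n-1-k)}\otimes c_0 .$$

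*Proof.* Up to the order of tensor factors, $x\otimes c$ and $y\otimes c$ are direct sums of the terms $\frac1nx^{\otimes k}\otimes y^{\otimes(n-k)}\otimes c_0$. The index runs over $1\le k\le n$ in the first case and over $0\le k\le n-1$ in the second. Map the term $k=n$ to the term $k=0$, and keep the others. ∎

We will also need the stationary waiting time of a queue [16], together with a form of Kingman's bound [15]. We write $t_+:=\max\{t,0\}$.

**Lemma II.5.** Let $h>0$, and let $\xi$ be an integrable $h\mathbb Z$-valued random variable with $\mathbb E\xi<0$. There is an $h\mathbb N_0$-valued random variable $Z$, independent of $\xi$, such that $(Z+\xi)_+$ has the same law as $Z$. If $\mathbb E\xi^2<+\infty$, then $\mathbb EZ<+\infty$.

*Proof.* Let $\xi_1,\xi_2,\ldots$ be further independent copies of $\xi$, and put $Z_n:=\max_{0\le k\le n}(\xi_1+\dots+\xi_k)$. By the law of large numbers, $Z:=\lim_nZ_n$ is almost surely finite. Since $Z_{n+1}$ has the law of $(Z_n+\xi)_+$, the first assertion follows. If $\mathbb E\xi^2<+\infty$, then

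$$\mathbb EZ_n^2\le\mathbb EZ_{n+1}^2\le\mathbb EZ_n^2+2\,\mathbb EZ_n\,\mathbb E\xi+\mathbb E\xi^2 .$$

Hence $\mathbb EZ_n\le\mathbb E\xi^2/(2|\mathbb E\xi|)$ for every $n$. ∎

Finally, we recall two standard entropy bounds [33]. A distribution on $\mathbb N_0$ with mean $m$ has entropy at most $1+\log(1+m)$. For a countable mixture of states,

$$\sum_kp_kS(\omega_k)\le S\Big(\sum_kp_k\omega_k\Big)\le\sum_kp_kS(\omega_k)+S(p). \tag{4}$$

## III. CATALYTIC TRANSFORMATIONS OF STATES

### A. Classical and pure pairs

Let $\pi$ be a strictly positive probability distribution on a countable set, and let $X$ be a real function on this set. With $N_j:=\lceil e^{-X_j}\rceil$, define the *classical pair*

$$\operatorname{cl}(\pi,X):=\bigoplus_j\frac{\pi_j}{N_j}\left(I_{N_j},\,e^{-X_j}I_{N_j}\right).$$

Its $j$-th block has probability $\pi_j$ and total Gibbs weight $\pi_je^{-X_j}$. The degeneracies $N_j$ serve only to make the Gibbs operator compact. By *preparing* a block we mean preparing its maximally mixed state.

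If $X$ is bounded from below, we also define the *pure pair*

$$\operatorname{pu}(\pi,X):=\Big(|\psi_\pi\rangle\langle\psi_\pi|,\ \sum_je^{-X_j}|j\rangle\langle j|\Big),\qquad \psi_\pi:=\sum_j\sqrt{\pi_j}\,|j\rangle .$$

**Lemma III.1.** Let $X$ be integrable with values in $h\mathbb Z$, and let $a\in h\mathbb Z$.

(i) If $a<\mathbb EX$, then $\operatorname{cl}(\pi,X)\succeq_{\rm cat}u_a$.

(ii) If $a>\mathbb EX$, then $u_a\succeq_{\rm cat}\operatorname{cl}(\pi,X)$.

(iii) If $a>\mathbb EX$ and $X$ is bounded from below, then $u_a\succeq_{\rm cat}\operatorname{pu}(\pi,X)$.

In each case the catalyst can be chosen with a compact Gibbs operator, and also with finite first moments if $\mathbb EX^2<+\infty$.

*Proof.* (i) Let $\nu$ be the law of $Z$ in Lemma II.5 for $\xi=a-X$. We regard $Z$ as the identity function on the support of $\nu$, and take the catalyst $\operatorname{cl}(\nu,-Z)$. The operation reads the block labels $(j,z)$ and prepares the block

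$$z':=(z+a-X_j)_+$$

of the catalyst. By stationarity, $z'$ has law $\nu$. The block $(j,z)$ has Gibbs weight

$$\pi_j\nu_ze^{z-X_j}\le\pi_j\nu_ze^{z'-a}.$$

Hence the total weight arriving in block $z'$ is at most $e^{-a}\nu_{z'}e^{z'}$, as required.

For (ii) and (iii), let $\nu$ be the law of $Z$ for $\xi=X-a$. For $z'$ in the support of $\nu$, let

$$A_{z'}:=\{(j,z):\ (z+X_j-a)_+=z'\}.$$

These sets partition the support of $\pi\otimes\nu$, and $A_{z'}$ has probability $\nu_{z'}$. Moreover,

$$e^{-a-z'}\le e^{-X_j-z},\qquad (j,z)\in A_{z'}. \tag{5}$$

(ii) Take the catalyst $\operatorname{cl}(\nu,Z)$. On reading $z'$, prepare the block $(j,z)\in A_{z'}$ with probability $\pi_j\nu_z/\nu_{z'}$. The output has law $\pi\otimes\nu$, and (5) gives the inequality for the Gibbs weights.

(iii) Take the catalyst $\operatorname{pu}(\nu,Z)$, and define an isometry by

$$V|z'\rangle:=\sum_{(j,z)\in A_{z'}}\sqrt{\pi_j\nu_z/\nu_{z'}}\;|j\rangle\otimes|z\rangle .$$

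Then $V\psi_\nu=\psi_\pi\otimes\psi_\nu$. The operator $V|z'\rangle\langle z'|V^*$ is dominated by the coordinate projection onto $A_{z'}$. Thus (5) gives $Ve^{-a-Z}V^*\le e^{-X}\otimes e^{-Z}$.

All three catalysts have compact Gibbs operators. Their energy and surprisal variables are bounded in absolute value by $2Z-\log\nu_Z+\log2$. If $\mathbb EX^2<+\infty$, then $\mathbb EZ$ is finite, and hence so is $S(\nu)$. This proves the last assertion. ∎

### B. Reduction to classical and pure pairs

We next show that every pair with finite first moments lies between a pure and a classical pair, with a logarithmic loss of free energy on either side. The measurement is a binned version of the pinching of Hiai and Petz [12]. The same projections also give an exact preparation.

**Lemma III.2.** Let $x=(\varrho,\sigma)$ have finite first moments, and assume that $\sigma\le I$. Put

$$E:=\mathbb E\,\mathsf E_x,\qquad \ell:=1+\log\big(2+E+S(\varrho)\big).$$

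There are a distribution $\pi$ and integrable integer-valued functions $X,Y$, with $Y$ bounded from below, such that

$$\operatorname{pu}(\pi,Y)\succeq x\succeq\operatorname{cl}(\pi,X),\qquad \mathbb EX\ge D(x)-\ell-2,\qquad \mathbb EY\le D(x)+2\ell+4. \tag{6}$$

If $x$ has finite second moments, then so do $X$ and $Y$.

*Proof.* For $k,l\in\mathbb N_0$, let

$$\Pi_k:=\mathbf 1_{[k,k+1)}(H),\qquad \varrho_k:=\Pi_k\varrho\Pi_k,\qquad \Pi_{kl}:=\mathbf 1_{(e^{-l-1},e^{-l}]}(\varrho_k),\qquad \pi_{kl}:=\operatorname{Tr}\varrho\Pi_{kl}.$$

The $\Pi_{kl}\le\Pi_k$ are mutually orthogonal finite-rank projections, and $\sum_{k,l}\pi_{kl}=1$. We omit the indices with $\pi_{kl}=0$, and let $(\mathsf k,\mathsf l)$ have law $\pi$.

Clearly, $E-1\le\mathbb E\mathsf k\le E$, so that $S(\mathsf k)\le1+\log(1+E)\le\ell$. The operator $\varrho_k$ has the same non-zero eigenvalues as $\varrho^{1/2}\Pi_k\varrho^{1/2}$, and the latter operators sum to $\varrho$. Thus (4) yields

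$$S(\varrho)\le S\Big(\sum_k\varrho_k\Big)\le S(\varrho)+S(\mathsf k).$$

Since $\mathsf l$ is the integer part of the surprisal of $\sum_k\varrho_k$, we get

$$S(\varrho)-1\le\mathbb E\mathsf l\le S(\varrho)+1+\log(1+E).$$

In particular, $S(\mathsf l)\le\ell$ and $S(\pi)\le2\ell$.

For the second relation in (6), measure the projections $\Pi_{kl}$ and prepare the block $(k,l)$. Its Gibbs weight is

$$\operatorname{Tr}\sigma\Pi_{kl}\le e^{-k}\operatorname{rank}\Pi_{kl}\le\pi_{kl}\,e^{l+1-k}.$$

Hence we may take $X:=\mathsf k-\mathsf l-1$, and its mean satisfies (6).

For the first relation, put

$$Y:=\max\big\{-R,\ \mathsf k+1-\mathsf l+\lceil-\log\pi_{\mathsf k\mathsf l}\rceil\big\}.$$

Choose the integer $R$ so large that the truncation increases the mean by at most $1$. Then $\mathbb EY$ satisfies (6). Let $\zeta$ be a purification of $\varrho$. The isometry

$$|k,l\rangle\mapsto\pi_{kl}^{-1/2}(\Pi_{kl}\otimes I)\zeta$$

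takes $\psi_\pi$ to $\zeta$. Followed by the partial trace, it therefore prepares $\varrho$ exactly. It maps the Gibbs operator of $\operatorname{pu}(\pi,Y)$ to

$$\sum_{k,l}\frac{e^{-Y_{kl}}}{\pi_{kl}}\,\Pi_{kl}\varrho\Pi_{kl}\le\sum_{k,l}e^{-k-1}\Pi_{kl}\le\sum_ke^{-k-1}\Pi_k\le\sigma .$$

It remains to consider second moments, which is immediate for $\mathsf k$. For $t\ge0$, Markov's inequality gives

$$\mathbb P(-\log\pi_{\mathsf k\mathsf l}>3t)\le\mathbb P(\max\{\mathsf k,\mathsf l\}>e^t)+(1+e^t)^2e^{-3t}=O(e^{-t}).$$

To treat $\mathsf l$, let $R_k:=\sum_{l\ge3t}\Pi_{kl}$ and $A:=\sum_{k\le e^t}\varrho^{1/2}R_k\varrho^{1/2}$. Then $A\le\varrho$, and

$$\|A\|\le\sum_{k\le e^t}\|R_k\varrho R_k\|\le2e^{-2t}.$$

At most $e^t$ eigenvalues of $\varrho$ are at least $e^{-t}$. Evaluating $\operatorname{Tr}A$ in the eigenbasis of $\varrho$, we obtain

$$\mathbb P(\mathsf l\ge3t)\le\mathbb P(\mathsf k>e^t)+\operatorname{Tr}A\le(E+2)e^{-t}+\mathbb P(\mathsf S_x>t).$$

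Hence $\mathbb E\mathsf l^2$ is finite whenever $\mathbb E\mathsf S_x^2$ is. ∎

### C. The second law and its equality case

The free energy of a general catalyst need not be defined, so we cannot simply cancel it. Instead, we use Petz's resolvent inequality [24], and cancel the catalyst under the integral sign.

For a pair $x=(\varrho,\sigma)$, let $\mathcal L_x$ be the space of Hilbert–Schmidt operators $A$ with $A=A\varrho^0$. We identify it with $\bigoplus_j\mathcal H$ through $A\mapsto(Ae_j)_j$. The relative modular operator is $\Delta:=\bigoplus_jr_j^{-1}\sigma$. The spectral law of $-\log\Delta$ in the vector $\varrho^{1/2}$ is the law of $\mathsf L_x$. For $t>0$, put

$$\varphi_x(t):=\mathbb E\,\frac{t}{t+e^{\mathsf L_x}},\qquad A_t:=(I+t\Delta)^{-1}\varrho^{1/2}.$$

Completing the square gives, for $A\in\operatorname{dom}\Delta^{1/2}$,

$$\|\varrho^{1/2}-A\|_2^2+t\|\Delta^{1/2}A\|_2^2=\varphi_x(t)+\|(I+t\Delta)^{1/2}(A-A_t)\|_2^2. \tag{7}$$

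**Proposition III.3.** Let $x,y$ have finite first moments, and let $c$ be an arbitrary pair. If $x\otimes c\succeq y\otimes c$, then $D(x)\ge D(y)$.

*Proof.* Write $(\varrho_1,\sigma_1):=x\otimes c$ and $(\varrho_2,\sigma_2):=y\otimes c$, and index the associated objects accordingly. Let $\Phi$ be the given operation. By the Schwarz inequality for $\Phi^*$, the formula

$$W(X\varrho_2^{1/2}):=\Phi^*(X)\varrho_1^{1/2}$$

defines a contraction from $\mathcal L_2$ to $\mathcal L_1$. Since $\Phi$ preserves the trace of $\varrho_1$, we have $W\varrho_2^{1/2}=\varrho_1^{1/2}$.

Let $P\le\varrho_2^0$ be a finite-rank spectral projection of $\varrho_2$, and let $X=XP$. Then

$$\|\Delta_1^{1/2}W(X\varrho_2^{1/2})\|_2^2\le\|\sigma_1^{1/2}\Phi^*(X)\|_2^2\le\operatorname{Tr}\sigma_1^{1/2}\Phi^*(XX^*)\sigma_1^{1/2}\le\|\sigma_2^{1/2}X\|_2^2=\|\Delta_2^{1/2}(X\varrho_2^{1/2})\|_2^2 .$$

Approximate a general $A$ by $AP$, with $P\nearrow\varrho_2^0$. Since $\Delta_1^{1/2}$ is closed, we get $\|\Delta_1^{1/2}WA\|_2\le\|\Delta_2^{1/2}A\|_2$ on $\operatorname{dom}\Delta_2^{1/2}$. Now apply (7) to $A_{2,t}$ and to $WA_{2,t}$. This gives

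$$\varphi_{x\otimes c}(t)+\|WA_{2,t}-A_{1,t}\|_2^2\le\varphi_{y\otimes c}(t),\qquad t>0. \tag{8}$$

For real $a,b,z$, we have

$$\int_0^\infty\left(\frac t{t+e^{b+z}}-\frac t{t+e^{a+z}}\right)\frac{dt}t=a-b,$$

and the integrand has constant sign. Substitute independent copies of $\mathsf L_x,\mathsf L_y,\mathsf L_c$ for $a,b,z$. Fubini's theorem applies because $\mathbb E|\mathsf L_x-\mathsf L_y|<+\infty$, whatever the law of $\mathsf L_c$ is. Thus

$$D(x)-D(y)=\int_0^\infty\big(\varphi_{y\otimes c}(t)-\varphi_{x\otimes c}(t)\big)\frac{dt}t\ge\int_0^\infty\|WA_{2,t}-A_{1,t}\|_2^2\,\frac{dt}t\ge0. \tag{9}$$

∎

In the case of equality, we adapt the theory of sufficiency [19, 24]. Moments of Connes cocycles were used as invariants of statistical experiments by Guţă and Jenčová [10]. Here their multiplicativity allows us to cancel the catalyst.

**Proposition III.4.** Let $x,y$ be finite-dimensional pairs with $D(x)=D(y)$. If $x\succeq_{\rm cat}y$, then $x\succeq y$ and $y\succeq x$.

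*Proof.* We keep the above notation. Put $p_j:=\varrho_j^0$ and $v_{j,s}:=\sigma_j^{is}\varrho_j^{-is}$ for $j=1,2$ and $s\in\mathbb R$. Then $v_{j,s}$ is a partial isometry with initial projection $p_j$. Let $V\psi:=\sum_mK_m\psi\otimes|m\rangle$, where the $K_m$ are the Kraus operators of $\Phi$.

*Step 1: intertwining.* By (9) and continuity, $WA_{2,t}=A_{1,t}$ for every $t>0$. Uniqueness of the Stieltjes transform gives $W\Delta_2^{is}\varrho_2^{1/2}=\Delta_1^{is}\varrho_1^{1/2}$, that is,

$$V^*(v_{2,s}\otimes I)Vp_1=v_{1,s}.$$

For $\psi\in\operatorname{ran}p_1$, the vector $\eta:=(v_{2,s}\otimes I)V\psi$ therefore satisfies $\|V^*\eta\|=\|\psi\|\ge\|\eta\|$. Since $V$ is a contraction, $VV^*\eta=\eta$. Hence

$$(v_{2,s}\otimes I)Vp_1=Vv_{1,s},\qquad V^*Vv_{1,s}=v_{1,s}. \tag{10}$$

*Step 2: reversal.* By Douglas' factorization [5], there are bounded operators $R_m$ and $M_m=M_mp_2$ such that

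$$R_m\sigma_2^{1/2}=\sigma_1^{1/2}K_m^*,\qquad M_m\varrho_2^{1/2}=\varrho_1^{1/2}K_m^*,\qquad \sum_mR_m^*R_m\le I .$$

The functions $K_m\sigma_1^z\varrho_1^{1/2-z}$ and $\sigma_2^z\varrho_2^{1/2-z}M_m^*$ are bounded and strongly continuous on $0\le\operatorname{Re}z\le1/2$, and analytic in the interior. By (10), they agree on the imaginary axis, and hence everywhere. Taking $z=1/2$ and using the injectivity of $\sigma_2$, we get $p_1R_m=M_m$.

The operation $\mathcal R(X):=\sum_mR_mXR_m^*$ thus satisfies

$$\mathcal R(\sigma_2)=\sigma_1^{1/2}\Phi^*(I)\sigma_1^{1/2}\le\sigma_1,\qquad p_1\mathcal R(\varrho_2)p_1=\varrho_1^{1/2}\Phi^*(I)\varrho_1^{1/2}=\varrho_1 .$$

As $\operatorname{Tr}\mathcal R(\varrho_2)\le1$, it follows that $\mathcal R(\varrho_2)=\varrho_1$. Therefore $y\otimes c\succeq x\otimes c$.

*Step 3: cancellation.* For any pair $(\varrho,\sigma)$, consider the operators $a(t,s):=\varrho^{it}\sigma^{i(s-t)}\varrho^{-is}$ on the support of $\varrho$, and the moments

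$$\mu(t_1,s_1,\ldots,t_k,s_k):=\operatorname{Tr}\varrho\,a(t_1,s_1)\cdots a(t_k,s_k).$$

Let $V_0:=Vp_1$, which is isometric on $\operatorname{ran}p_1$. Fix $t,s$, and abbreviate $a_j:=a_j(t,s)=v_{j,t}^*v_{j,s}$. By (10), $V_0^*(a_2\otimes I)V_0=a_1$. Consequently,

$$\|a_1\varrho_1^{1/2}\|_2\le\|(a_2\otimes I)V_0\varrho_1^{1/2}\|_2=\|a_2\varrho_2^{1/2}\|_2 .$$

The same argument for $\mathcal R$ gives the opposite inequality. Equality forces $(a_2\otimes I)V_0=V_0a_1$, and hence $\mu_{x\otimes c}=\mu_{y\otimes c}$.

The moments are multiplicative under tensor products. The function $\mu_c$ is continuous and equals $1$ at the origin, so $\mu_x=\mu_y$ near the origin. In finite dimension these functions are analytic, and therefore they agree everywhere.

*Step 4: reconstruction.* Write $x=(\varrho,\sigma)$ and $y=(\varrho',\sigma')$. Let $\mathcal A_x$ be the unital $*$-algebra generated by the $a_x(t,s)$ on $\operatorname{ran}\varrho$, and decompose it as

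$$\mathcal A_x=\bigoplus_j\mathcal B(\mathcal H_j)\otimes I_{\mathcal K_j}.$$

It is invariant under conjugation by $\varrho^{ir}$, $r\in\mathbb R$. Every derivation of $\mathcal A_x$ is inner, so $\log\varrho$ belongs to the sum of $\mathcal A_x$ and its commutant. Thus $\varrho=\bigoplus_j\hat\varrho_j\otimes\omega_j$, with invertible density matrices $\omega_j$ on $\mathcal K_j$. Moreover,

$$\varrho^0\sigma^{is}\varrho^0=a_x(0,s)\varrho^{is}=\bigoplus_jf_j(s)\otimes\omega_j^{is} \tag{11}$$

for some $f_j(s)\in\mathcal B(\mathcal H_j)$.

The states are faithful on their supports. Hence the equality of the moments gives a state-preserving $*$-isomorphism $\mathcal A_x\to\mathcal A_y$ that takes $a_x(t,s)$ to $a_y(t,s)$. So $y$ has a decomposition with the same $\mathcal H_j$, $\hat\varrho_j$ and $f_j$, and possibly different $\mathcal K_j'$ and $\omega_j'$.

Restrict (11) to $\mathcal H_j\otimes e$, where $e$ is an eigenvector of $\omega_j$. This shows that $f_j(s)$ is the compression of $\hat\sigma_j^{is}$ for a positive definite matrix $\hat\sigma_j$ on a space containing $\mathcal H_j$. We may assume that $\mathcal H_j$ generates this space under $\hat\sigma_j$. By (11), the assignment

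$$\sigma^{is}\psi\mapsto\Big(\bigoplus_j\hat\sigma_j\otimes\omega_j\Big)^{is}\psi,\qquad \psi\in\operatorname{ran}\varrho,\ s\in\mathbb R,$$

preserves inner products. Therefore, on the $\sigma$-invariant subspace generated by $\operatorname{ran}\varrho$, the pair $x$ is unitarily equivalent to $\bigoplus_j(\hat\varrho_j\otimes\omega_j,\hat\sigma_j\otimes\omega_j)$.

Projecting onto this subspace and discarding the $\omega_j$ takes $x$ to $\bigoplus_j(\hat\varrho_j,\hat\sigma_j)$. Appending the $\omega_j$ and embedding gives the reverse relation. The same holds for $y$. ∎

### D. The catalytic order

**Theorem III.5.** Let $x=(\varrho,\sigma)$ and $y=(\varrho',\sigma')$ be pairs with finite first moments.

(i) If $D(x)>D(y)$, then there are a pair $c=(\omega,\tau)$ and a channel $\Phi$ satisfying (1). The catalyst can be chosen so that $\tau$ is compact if $\sigma$ and $\sigma'$ are, and so that $c$ has finite first moments if $x$ and $y$ have finite second moments.

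(ii) If $D(x)<D(y)$, then $x\succeq_{\rm cat}y$ does not hold.

(iii) If $x$ and $y$ are finite-dimensional, then

$$x\succeq_{\rm cat}y\quad\Longleftrightarrow\quad D(x)>D(y)\ \ \text{or}\ \ x\succeq y\succeq x .$$

In particular, for all pairs with finite first moments,

$$\inf\{w\in\mathbb R:\ x\otimes u_w\succeq_{\rm cat}y\}=D(y)-D(x). \tag{12}$$

*Proof.* (i) Multiplying $\sigma$ and $\sigma'$ by the same constant, we may assume that both are at most $I$. Apply Lemma III.2 to $x^{\otimes n}$ and to $y^{\otimes n}$. This gives

$$x^{\otimes n}\succeq\operatorname{cl}(\pi,X),\qquad \operatorname{pu}(\pi',Y)\succeq y^{\otimes n},\qquad \mathbb EX-\mathbb EY\ge n\big(D(x)-D(y)\big)-O(\log n).$$

For large $n$, there is an integer $a$ with $\mathbb EX>a>\mathbb EY$. By Lemma III.1,

$$x^{\otimes n}\succeq\operatorname{cl}(\pi,X)\succeq_{\rm cat}u_a\succeq_{\rm cat}\operatorname{pu}(\pi',Y)\succeq y^{\otimes n}.$$

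Lemmas II.4 and II.3 now give (1). The catalyst is built from $x$, $y$ and the two catalysts of Lemma III.1 by finitely many tensor products and direct sums, followed by the enlargement in Lemma II.3. This gives its stated properties.

Part (ii) is Proposition III.3, and (iii) follows from (i), (ii) and Proposition III.4. Formula (12) follows from (i) and (ii), since $D(x\otimes u_w)=D(x)+w$. ∎

The characterizations of the relative entropy in [17, 34] use continuity assumptions. On the present domain, finiteness can take their place.

**Corollary III.6.** Let $f$ be a real-valued function on the pairs with finite first moments. Assume that $f$ is additive under tensor products, monotone with respect to $\succeq$, and satisfies $f(u_1)=1$. Then $f(x)=D(x)$ for every pair $x$ with finite second moments.

*Proof.* Additivity and monotonicity give $f(u_a)=a$ for every $a\in\mathbb R$. If $a<D(x)<b$, then $u_b\succeq_{\rm cat}x\succeq_{\rm cat}u_a$, with catalysts in the domain of $f$. Cancelling them gives $a\le f(x)\le b$. ∎

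A *thermal operation* appends a finite-dimensional system in its Gibbs state, applies an energy-conserving unitary, and discards the appended system. We use the following result of [13, 14]. On a finite-dimensional system, suppose that a stochastic matrix fixes the Gibbs distribution and takes one energy-diagonal state to another. Then thermal operations achieve this transformation to any accuracy.

**Corollary III.7.** Let $\varrho,\varrho'$ be finite-dimensional states that commute with $\sigma=e^{-H}$, and assume that $D(\varrho\|\sigma)>D(\varrho'\|\sigma)$. Then there is a commuting pair $(\omega,\tau)$, with finite first moments and compact $\tau$, such that thermal operations take $\varrho\otimes\omega$ arbitrarily close to $\varrho'\otimes\omega$ in trace norm. The catalyst does not depend on the accuracy.

*Proof.* After an energy-conserving unitary, $\varrho,\varrho',\sigma$ are diagonal in one basis, with entries $p_j,p_j',g_j$. Round $\log(p_j/g_j)$ down to $X_j\in h\mathbb Z$ on the support of $p$. Round $\log(p'_j/g_j)$ up to $Y_j\in h\mathbb Z$ on the support of $p'$. For small $h$, there is an $a\in h\mathbb Z$ with $\mathbb EX>a>\mathbb EY$. By Lemma III.1 (i) and (ii),

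$$(\varrho,\sigma)\succeq\operatorname{cl}(p,X)\succeq_{\rm cat}u_a\succeq_{\rm cat}\operatorname{cl}(p',Y)\succeq(\varrho',\sigma).$$

All these operations are classical. Let $q,q',\gamma$ be the diagonals of $\varrho\otimes\omega$, $\varrho'\otimes\omega$ and $\sigma\otimes\tau$. We obtain a substochastic matrix $M$ with $Mq=q'$ and $M\gamma\le\gamma$.

Restrict $M$ to a finite set $F$ of basis vectors, and put $d:=\gamma_F-M_F\gamma_F\ge0$ and $e^{\mathsf T}:=\mathbf 1^{\mathsf T}-\mathbf 1^{\mathsf T}M_F\ge0$. The matrix $M_F+de^{\mathsf T}/(\mathbf 1^{\mathsf T}d)$ is stochastic and fixes $\gamma_F$; the second term is omitted if $d=0$. Approximate its action on $q_F$ by thermal operations, and extend their unitaries by the identity outside $F$. As $F$ exhausts the basis, $M_Fq_F$ increases to $q'$. Hence the outputs converge to $q'$. ∎

### E. The role of the Rényi divergences

Let $D_\alpha(\varrho\|\sigma):=\frac1{\alpha-1}\log\operatorname{Tr}\varrho^\alpha\sigma^{1-\alpha}$ for $\alpha\in(0,1)$. For $\alpha>1$, let $D_\alpha^*=\frac1{\alpha-1}\log Q_\alpha^*$ be the sandwiched Rényi divergence, as defined for bounded PSD operators in [18]. We use three facts from [18, Sections III A, IV A and IV B].

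1. The quantity $Q_\alpha^*$ is multiplicative under tensor products.
2. If $Q_\alpha^*(\varrho\|\sigma)<+\infty$, then every test $0\le A\le I$ satisfies
$$(\operatorname{Tr}\varrho A)^\alpha\le Q_\alpha^*(\varrho\|\sigma)\,(\operatorname{Tr}A^{1/2}\sigma A^{1/2})^{\alpha-1}. \tag{13}$$
3. For a finite-dimensional pair, $D_\alpha^*$ is a cutoff rate. It is the least $r_0$ such that, for every type II exponent $r$, the strong converse exponent is at least $\frac{\alpha-1}\alpha(r-r_0)$.

**Proposition III.8.** Let $x,y$ be finite-dimensional, and let $x\otimes c\succeq y\otimes c$ with $c=(\omega,\tau)$.

(i) If $\tau$ is trace-class, then $D_\alpha(x)\ge D_\alpha(y)$ for every $\alpha\in(0,1)$.

(ii) If $\alpha>1$ and $D_\alpha^*(\omega\|\tau)<+\infty$, then $D_\alpha^*(x)\ge D_\alpha^*(y)$.

*Proof.* (i) Integrating (8) against $t^{\alpha-2}\,dt$ gives

$$\mathbb Ee^{(\alpha-1)\mathsf L_x}\;\mathbb Ee^{(\alpha-1)\mathsf L_c}\le\mathbb Ee^{(\alpha-1)\mathsf L_y}\;\mathbb Ee^{(\alpha-1)\mathsf L_c}.$$

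The common factor is finite, because $\mathbb Ee^{-\mathsf L_c}\le\operatorname{Tr}\tau$. It remains to note that $\mathbb Ee^{(\alpha-1)\mathsf L_x}=\operatorname{Tr}\varrho^\alpha\sigma^{1-\alpha}$.

(ii) Reusing the catalyst, we obtain operations $\Phi_n$ that take $x^{\otimes n}\otimes c$ to $y^{\otimes n}\otimes c$. Fix a unit vector $e$ with $\langle e,\omega e\rangle>0$. Given a test $A_n$ for $y^{\otimes n}$, apply (13) to $\Phi_n^*(A_n\otimes|e\rangle\langle e|)$. This gives

$$\big(\operatorname{Tr}\varrho'^{\otimes n}A_n\big)^\alpha\le C\,Q_\alpha^*(x)^n\,\big(\operatorname{Tr}\sigma'^{\otimes n}A_n\big)^{\alpha-1},$$

with $C$ independent of $n$. Thus the strong converse exponent of $y$ is at least $\frac{\alpha-1}\alpha(r-D_\alpha^*(x))$ for every $r$. The cutoff rate formula finishes the proof. ∎

**Example III.9.** Let $\sigma=\sigma'=I/4$, $\varrho=\operatorname{diag}(0.49,0.49,0.01,0.01)$ and $\varrho'=\operatorname{diag}(2/3,1/6,1/6,0)$. Then $S(\varrho)<0.80$ and $S(\varrho')>0.86$, so (1) is possible. However, $\operatorname{rank}\varrho>\operatorname{rank}\varrho'$, which violates the inequality in (i) for small $\alpha$. Also, $\operatorname{Tr}\varrho^2=0.4804<0.5=\operatorname{Tr}\varrho'^2$. Hence every catalyst for this transformation has $\operatorname{Tr}\tau=+\infty$ and $D_2^*(\omega\|\tau)=+\infty$.

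## IV. THE EXACT WORK COST OF A CHANNEL

In this section, $\mathcal H$ and $\mathcal K$ are finite-dimensional, and $\mathcal E:\mathcal B(\mathcal H)\to\mathcal B(\mathcal K)$ is a channel. We write its input and output Gibbs operators as $\sigma=e^{-H_0}$ and $\sigma'=e^{-H_3}$. We fix a Stinespring isometry $V:\mathcal H\to\mathcal K\otimes\mathcal H_E$ with finite-dimensional $\mathcal H_E$, and omit identity factors from the notation.

The proof of Theorem III.5 does not apply directly. It measures the input, and its catalyst contains copies of the input. We first implement $\mathcal E$ with a battery whose initial and final states do not depend on the input. Theorem III.5 can then be used to recharge the battery.

### A. A dual form of the thermodynamic capacity

**Lemma IV.1.** If $T(\mathcal E)<0$, then there are self-adjoint operators $H_1$ on $\mathcal K\otimes\mathcal H_E$ and $H_2$ on $\mathcal K$ such that

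$$\operatorname{Tr}_Ee^{-H_1}\le e^{-H_2},\qquad (H_1-H_2+H_3)V=VH_0. \tag{14}$$

*Proof.* For $N\ge0$, let $\tilde H_N:=VH_0V^*+N(I-VV^*)$. On the states of $\mathcal K\otimes\mathcal H_E$, define

$$f_N(\gamma):=S(\gamma)-S(\operatorname{Tr}_E\gamma)+\operatorname{Tr}\gamma(H_3-\tilde H_N).$$

This function is continuous, and it is concave by the concavity of the conditional entropy. For $\gamma=V\varrho V^*$, it equals $D(\mathcal E(\varrho)\|\sigma')-D(\varrho\|\sigma)<0$. Thus $\operatorname{Tr}\gamma(I-VV^*)$ is bounded away from zero on the compact set $\{f_0\ge0\}$. It follows that $f_N<0$ everywhere for large $N$.

Fix such an $N$, and choose $\eta>0$ so small that $\lambda:=\max(f_N+\eta S)<0$. Let $\gamma$ be a maximizer. It is invertible. Indeed, mixing a singular state with weight $t$ of the maximally mixed state increases $S$ by an amount of order $t\log(1/t)$, while $f_N$ decreases by at most $O(t)$.

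Hence the gradient at $\gamma$ is a multiple of the identity. Taking its expectation in $\gamma$ identifies the multiple, and we get

$$-(1+\eta)\log\gamma+\log\operatorname{Tr}_E\gamma+H_3-\tilde H_N=\lambda I .$$

Put $H_1:=-(1+\eta)\log\gamma-\lambda I$ and $H_2:=-\log\operatorname{Tr}_E\gamma$. Then $e^{-H_1}=e^\lambda\gamma^{1+\eta}\le\gamma$ and $H_1-H_2+H_3=\tilde H_N$. These imply (14). ∎

### B. Approximate implementation

We change the Hamiltonian from $H_0$ to $H_1$ while applying $V$, discard the environment, and change the Hamiltonian from $H_2$ to $H_3$. An energy ladder pays for both changes. By (14), the two disturbances of the ladder cancel to first order, for every input.

**Lemma IV.2.** Assume that $T(\mathcal E)<0$. For every large $n$, there are finite-dimensional spaces $\mathcal C\subseteq\mathcal C'$, a unit vector $\Omega\in\mathcal C$, positive definite operators $\vartheta$ on $\mathcal C$ and $\vartheta'$ on $\mathcal C'$, and an isometry

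$$U:\mathcal H\otimes\mathcal C\to\mathcal K\otimes\mathcal H_E\otimes\mathcal C'$$

with the following properties.

(i) $\operatorname{Tr}_EU(\sigma\otimes\vartheta)U^*\le\sigma'\otimes\vartheta'$.

(ii) $\|U(\psi\otimes\Omega)-V\psi\otimes\Omega\|\le Cn^{-2}\|\psi\|$ for every $\psi\in\mathcal H$.

(iii) $\langle\Omega,(\log\vartheta)\Omega\rangle=\langle\Omega,(\log\vartheta')\Omega\rangle$, and $\|\vartheta'^{-1}\|\operatorname{Tr}\vartheta\le e^{Cn}$.

Here $C$ does not depend on $n$.

*Proof.* Put $h:=1/n$. Round the eigenvalues of $H_0,H_2$ down to $h\mathbb Z$, and those of $H_1,H_3$ up to $h\mathbb Z$. Denote the resulting operators by $\hat H_j=\sum_aaP_{j,a}$. Then

$$\sigma\le e^{-\hat H_0},\qquad \operatorname{Tr}_Ee^{-\hat H_1}\le e^{-\hat H_2},\qquad e^{-\hat H_3}\le\sigma'. \tag{15}$$

On $\ell^2(\mathbb Z)$, give $|k\rangle$ the energy $hk$, and let $\Lambda|k\rangle:=|k+1\rangle$. Define

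$$U_1:=\sum_{a,b}P_{1,b}VP_{0,a}\otimes\Lambda^{(a-b)/h},\qquad U_2:=\sum_{a,b}P_{3,b}P_{2,a}\otimes\Lambda^{(a-b)/h}.$$

Under the Fourier transform, $\Lambda$ becomes multiplication by $e^{ith}$, with $|t|\le\pi/h$. Then $U_1$ and $U_2$ become multiplication by $e^{-it\hat H_1}Ve^{it\hat H_0}$ and $e^{-it\hat H_3}e^{it\hat H_2}$, respectively. In particular, they are isometries. By construction, each of them intertwines the total energies of its input and output.

Let $C_0:=2+2\max_j\|H_j\|$. For $j=0,1,2$, let $\mathcal C_j$ be spanned by the $|k\rangle$ with $|hk|\le n+jC_0$, and let $\vartheta_j:=\sum_ke^{-hk}|k\rangle\langle k|$ on this space. The isometry $U_j$ takes the ladder from $\mathcal C_{j-1}$ into $\mathcal C_j$. Conservation of energy gives

$$U_1(e^{-\hat H_0}\otimes\vartheta_0)U_1^*\le e^{-\hat H_1}\otimes\vartheta_1,\qquad U_2(e^{-\hat H_2}\otimes\vartheta_1)U_2^*\le e^{-\hat H_3}\otimes\vartheta_2 .$$

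Take $U:=U_2U_1$, $(\mathcal C,\vartheta):=(\mathcal C_0,\vartheta_0)$ and $(\mathcal C',\vartheta'):=(\mathcal C_2,\vartheta_2)$. Then (i) follows from (15), and (iii) holds for any unit vector $\Omega\in\mathcal C$.

In the Fourier picture, $U$ is multiplication by

$$G(t)=e^{-it\hat H_3}e^{it\hat H_2}e^{-it\hat H_1}Ve^{it\hat H_0}.$$

We have $G(0)=V$, and (14) gives $\|G'(0)\|\le4h$. The second derivative is bounded uniformly in $t$ and $n$. Therefore

$$\|G(t)-V\|\le4|t|/n+C_1t^2. \tag{16}$$

Fix a non-zero smooth function $g$ with support in $(0,1)$, and let $\Omega\in\mathcal C$ be the normalization of $\sum_kg(k/n^2)|k\rangle$. Estimating finite differences by derivatives gives $\|(\Lambda-I)^j\Omega\|=O(n^{-2j})$ for $j=1,2$. Since $|t|\le\frac{\pi n}2|e^{ith}-1|$, the Fourier transform $\hat\Omega$ satisfies $\|t^j\hat\Omega\|=O(n^{-j})$. Together with (16), this proves (ii). ∎

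### C. Removing the error

The next lemma makes an approximate implementation exact with the help of one qubit. This qubit enters with a small amplitude on a level of very high energy, and leaves with a small amplitude on a level of very low energy.

**Lemma IV.3.** Let $\Sigma,\Sigma'$ be positive definite operators on finite-dimensional spaces $\mathcal X,\mathcal Y$. Let

$$U:\mathcal X\to\mathcal Y\otimes\mathcal H_E,\qquad J:\mathcal H\to\mathcal X,\qquad J':\mathcal H\to\mathcal Y\otimes\mathcal H_E$$

be isometries with $\operatorname{Tr}_EU\Sigma U^*\le\Sigma'$ and $\|UJ-J'\|\le\varepsilon$, where $0<\varepsilon<1$. Put $\kappa:=\max\{1,\|\Sigma'^{-1}\|\operatorname{Tr}\Sigma\}$.

Then there are qubit pairs $q=(|\chi\rangle\langle\chi|,\Gamma)$ and $q'=(|\chi'\rangle\langle\chi'|,\Gamma')$, and a contraction $\tilde U$, such that

$$\tilde U(J\psi\otimes\chi)=J'\psi\otimes\chi'\quad(\psi\in\mathcal H),\qquad \operatorname{Tr}_E\tilde U(\Sigma\otimes\Gamma)\tilde U^*\le\Sigma'\otimes\Gamma', \tag{17}$$

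and

$$D(q)-D(q')\le\varepsilon\big(1+3\log(\kappa/\varepsilon)\big). \tag{18}$$

*Proof.* Put $c:=\sqrt{1-\varepsilon}$, $s:=\sqrt\varepsilon$ and $M:=\log(\kappa/\varepsilon)$. Let

$$\chi:=(c,s),\qquad \Gamma:=\operatorname{diag}(1,e^{-M}),\qquad \chi':=\big(c^2,\sqrt{1-c^4}\,\big),\qquad \Gamma':=(1+\varepsilon)\operatorname{diag}(1,e^M).$$

Then $D(q)=\varepsilon M$ and $D(q')=-\log(1+\varepsilon)-(1-c^4)M\ge-\varepsilon-2\varepsilon M$. This proves (18).

The operator $B:=(c^2/s^2)(J'-UJ)$ is a contraction. For $v=v_0\otimes|0\rangle+v_1\otimes|1\rangle\in\mathcal X\otimes\mathbb C^2$, define

$$R_0v:=cUv_0+sBJ^*v_1,\qquad R_1v:=(-sUv_0+cBJ^*v_1)\oplus(I-B^*B)^{1/2}J^*v_1 .$$

A direct computation gives

$$\|R_0v\|^2+\|R_1v\|^2=\|v_0\|^2+\|J^*v_1\|^2,\qquad R_0(J\psi\otimes\chi)=c^2J'\psi .$$

It follows that $N\psi:=(1-c^4)^{-1/2}R_1(J\psi\otimes\chi)$ is an isometry. Thus

$$\tilde Uv:=R_0v\otimes|0\rangle+J'N^*R_1v\otimes|1\rangle$$

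is a contraction, and it satisfies the first relation in (17).

On $\mathcal X\otimes|0\rangle$, the two components of $\tilde U$ are $cU$ and $sU'$, for some contraction $U'$. A PSD block matrix with diagonal blocks $P,Q$ is dominated by $c^{-2}P\oplus s^{-2}Q$. Hence

$$\operatorname{Tr}_E\tilde U(\Sigma\oplus0)\tilde U^*\le\operatorname{Tr}_EU\Sigma U^*\oplus\operatorname{Tr}_EU'\Sigma U'^*\le\Sigma'\oplus\kappa\Sigma' .$$

In the last step we bounded a PSD matrix by its trace times the identity. In the same way,

$$\operatorname{Tr}_E\tilde U(0\oplus e^{-M}\Sigma)\tilde U^*\le e^{-M}(\operatorname{Tr}\Sigma)\,I\le\varepsilon(\Sigma'\oplus\Sigma').$$

The sum of the two bounds is at most $\Sigma'\otimes\Gamma'$, since $\kappa+\varepsilon\le(1+\varepsilon)e^M$. ∎

The cost (18) is essentially the error multiplied by the energy range. In Lemma IV.2 the error is $O(n^{-2})$ and the range is $O(n)$, so the cost vanishes. This gives a purely finite-dimensional result.

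**Proposition IV.4.** For every $w>T(\mathcal E)$, there are finite-dimensional pairs $b=(\beta,\Theta)$ and $b'=(\beta',\Theta')$, with pure states $\beta,\beta'$ and $D(b)-D(b')<w$, and an operation $\Psi$ such that

$$\Psi(X\otimes\beta)=\mathcal E(X)\otimes\beta'\quad(X\in\mathcal B(\mathcal H)),\qquad \Psi(\sigma\otimes\Theta)\le\sigma'\otimes\Theta' .$$

*Proof.* Choose $w'$ with $T(\mathcal E)<w'<w$. With $e^{w'}\sigma'$ in place of $\sigma'$, the thermodynamic capacity is $T(\mathcal E)-w'<0$, so Lemma IV.2 applies. Use Lemma IV.3 with

$$\Sigma=\sigma\otimes\vartheta,\qquad \Sigma'=e^{w'}\sigma'\otimes\vartheta',\qquad J\psi=\psi\otimes\Omega,\qquad J'\psi=V\psi\otimes\Omega,\qquad \varepsilon=Cn^{-2}.$$

Let $\beta$ and $\beta'$ be the projections onto $\Omega\otimes\chi$ and $\Omega\otimes\chi'$. Put

$$\Theta:=\vartheta\otimes\Gamma,\qquad \Theta':=e^{w'}\vartheta'\otimes\Gamma',\qquad \Psi(\cdot):=\operatorname{Tr}_E\tilde U(\cdot)\tilde U^* .$$

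The two relations for $\Psi$ follow from (17). By Lemma IV.2 (iii), $\log\kappa=O(n)$, and the mean energy of the ladder does not change. Hence (18) gives $D(b)-D(b')\le w'+O(1/n)$. This is smaller than $w$ for large $n$. ∎

### D. The thermodynamic capacity as an exact work cost

**Theorem IV.5.** Let $\mathcal E$ be a channel between finite-dimensional systems with positive definite Gibbs operators $\sigma,\sigma'$. For every $w>T(\mathcal E)$, there are a pair $(\omega,\tau)$, with finite first moments and compact $\tau$, and a channel $\Phi$ such that

$$\Phi(X\otimes\omega)=\mathcal E(X)\otimes\omega\quad(X\in\mathcal B(\mathcal H)),\qquad \Phi(\sigma\otimes\tau)=e^w\sigma'\otimes\tau. \tag{19}$$

Conversely, suppose that some pair $(\omega,\tau)$ and some operation $\Phi$ satisfy the first relation in (19) and $\Phi(\sigma\otimes\tau)\le e^w\sigma'\otimes\tau$. Then $w\ge T(\mathcal E)$.

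*Proof.* Take $b,b'$ and $\Psi$ from Proposition IV.4. Since $D(b'\otimes u_w)>D(b)$, Theorem III.5 gives a pair $c_0=(\omega_0,\tau_0)$, with finite first moments and compact $\tau_0$, and a channel $\Psi'$ such that

$$\Psi'(\beta'\otimes\omega_0)=\beta\otimes\omega_0,\qquad \Psi'(\Theta'\otimes\tau_0)=e^w\,\Theta\otimes\tau_0 .$$

Use $b\otimes c_0$ as the catalyst, and apply first $\Psi$ and then $\Psi'$. This gives (19) with an operation and an inequality. Lemma II.3 turns these into a channel and an equality.

For the converse, the assumptions give $(\varrho,\sigma)\otimes u_w\succeq_{\rm cat}(\mathcal E(\varrho),\sigma')$ for every state $\varrho$. By Proposition III.3, $w\ge D(\mathcal E(\varrho)\|\sigma')-D(\varrho\|\sigma)$. It remains to maximize over $\varrho$. ∎

**Remark IV.6.** By linearity, (19) also holds for inputs that are entangled with a reference system. The same catalyst can therefore serve any number of uses of $\mathcal E$, including adaptive ones, without error.

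The work can also be recovered. Prepare a maximizer of (3), apply $\mathcal E$ once, and extract the free energy of the output. By (12), this yields any deterministic amount of work below $T(\mathcal E)$. Hence, with a catalyst, one use of $\mathcal E$ simulates exactly one use of any finite-dimensional channel of strictly smaller thermodynamic capacity.

**Example IV.7.** For a unitary gate $U$ on a finite-dimensional system with Hamiltonian $H$, the exact cost without a catalyst is $\log\|e^{H/2}Ue^{-H}U^*e^{H/2}\|$. By Theorem IV.5, the catalytic cost is the largest eigenvalue of $U^*HU-H$. This is the largest increase of mean energy that the gate can cause.

## V. CONCLUSION

For Gibbs-preserving channels, and catalysts whose partition function may be infinite, the free energy governs exact single-copy transformations between states of finite mean energy and entropy. The thermodynamic capacity plays the same role for finite-dimensional channels. Neither an error nor a residual correlation is needed. By Example III.9, the catalysts must in general lie outside the trace-class setting and have infinite sandwiched Rényi divergences, so both infinite-dimensional features studied in [18] have an operational use.

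Several questions remain open. We have not treated equal free energies for infinite-dimensional systems, the value $w=T(\mathcal E)$, or infinite-dimensional channels. We have also made no attempt to minimize the energy and the entropy of the catalyst for a given dissipation. Finally, it would be interesting to know which constraints on coherence survive for such catalysts under thermal operations.
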